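# Base-Model Coverage Suffices for Multi-Turn Policy Mirror Descent, at a Tight Quasi-Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy mirror descent (PMD) trains language-model agents by regression on their own rollouts. On single-turn tasks, it is known to succeed at polynomial cost when the base model covers good responses. On multi-turn tasks in stochastic environments, existing guarantees under function approximation assume that the sampling distribution covers a good policy *throughout training*. An on-policy learner cannot ensure this.

We remove this assumption and determine the resulting cost. Suppose the base model covers the trajectories of a comparator up to a factor $C$. In every $H$-turn environment, the last iterate of on-policy PMD comes within $\alpha$ of the comparator using $(C/\alpha)^{O(\min\{H,\log(1/\alpha)\})}$ rollouts per unit of policy-class complexity, provided $H$ and $\log C$ are at most polynomial in $1/\alpha$. The analysis applies to natural policy gradient and to a turn-level form of the Kimi-style algorithm PMD-mean. A matching lower bound holds for every constant step size, so the cost is superpolynomial even for $C=2$.

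Stale data lowers this cost. If prefixes come from a checkpoint that is refreshed $n$ times during training, the exponent becomes $O(\min\{H,1+\log n\})$, and this dependence is also tight. Finally, the usual prompt-level baseline can drive a nearly optimal policy to nearly the worst value, even with exact updates.

## 1 Introduction

Reinforcement learning (RL) for large language models starts from a capable base model and improves it on samples from the model being trained. Policy mirror descent (PMD) describes this process as a sequence of regularized improvement steps. The Kimi models implement each step by regressing log-policy ratios on mean-centered rewards, for both reasoning and agentic tasks (Kimi Team, 2025a,b). Xu et al. (2026) named this method PMD-mean, identified its implicit $\chi^2$ regularizer, and bounded the error of one step in a contextual bandit.

Passing from one step to a full run is difficult because regression is accurate only where the current policy goes. If training makes a good trajectory rare, later updates may never recover it. Huang et al. (2026) recently proved that approximate PMD avoids this problem in contextual bandits, where its cost is polynomial in the coverage of the base model.

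Agents also receive random observations from tools and users. A good early response can then look bad because the agent has not yet learned how to continue. Analyses of this setting either use a fixed exploratory distribution (Agarwal et al., 2021) or assume that every iterate covers the comparator (Gao et al., 2025). They leave the following question open:

<p align="center"><i>Does coverage by the base model suffice for on-policy PMD in multi-turn environments, and at what cost?</i></p>

**Our results.** It suffices, and the cost is quasi-polynomial. Let $C$ be the coverage of the base model, $H$ the number of turns, and $\alpha$ the target accuracy. When $H$ and $\log C$ are at most polynomial in $1/\alpha$, the worst-case number of rollouts is

$$
(C/\alpha)^{\Theta(\min\{H,\ \log(1/\alpha)\})},
$$

apart from the complexity of the policy class. Each turn can cost another polynomial factor, and this growth stops after about $\log(1/\alpha)$ turns.

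The same analysis shows that staleness, usually accepted only for throughput, has a statistical benefit. The exponent is governed by the number of times the policy generating the prefixes is refreshed.

**Contributions.**

- **Convergence from initial coverage.** We prove a last-iterate guarantee for arbitrary environments, parameterizations and comparators. Its only assumption on training is small in-distribution regression error (Theorem 4.2). For PMD-mean, two rollouts per sampled history suffice (Corollary 4.6).
- **A matching lower bound.** It holds for inexact PMD, for exact least squares over a realizable class, and for a lookup table given exact advantages at every visited history (Theorem 4.7).
- **The value of staleness.** We determine the exponent, up to constants, as a function of the number of prefix refreshes (Corollary 4.8).
- **Failure of the prompt-level baseline.** The bandit form of PMD-mean can fail in a two-turn problem at every regularization strength (Proposition 3.1).

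## 2 Preliminaries

An episode has $H$ turns and starts from a random prompt $s_1$. At turn $h$, the policy draws a response $y_h\sim\pi(\cdot\mid s_h)$. The environment appends a random observation to the *pair* $z_h=(s_h,y_h)$, which gives the next *history* $s_{h+1}$. The reward is $r(s_{H+1})\in[0,1]$. Every finite-horizon MDP with total reward in $[0,1]$ can be written in this form. All sets are finite, and no upper bound depends on their sizes.

We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for values and advantages, with $V^\pi(s_{H+1})=r(s_{H+1})$, and set $J(\pi)=\mathbb E\,V^\pi(s_1)$. The base model is $\pi_0$. All iterates $\pi_t$ have full support, and $V_t,Q_t,A_t$ refer to $\pi_t$.

**Coverage.** For a comparator $\pi^\star$ and $C\ge1$, let

$$
\mathrm{Cov}_C(\pi^\star)=\mathbb P_{\pi^\star}\Big(\max_{h\le H}\prod_{j\le h}\frac{\pi^\star(y_j\mid s_j)}{\pi_0(y_j\mid s_j)}>C\Big).
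$$

This is a prefix version of the coverage profile of Chen et al. (2025). It vanishes if every trajectory is at most $C$ times as likely under $\pi^\star$ as under $\pi_0$. The comparator may be stochastic and need not be optimal.

**Turn-level PMD.** Let $\tau>0$ be the regularization strength and $\eta=1/\tau$ the step size. The ideal update at each history is $\pi_t^+(y\mid s)=\pi_t(y\mid s)e^{u_t(s,y)}$, where

$$
u_t=\eta A_t-w_t,\qquad
w_t(s,y)=\begin{cases}\log\mathbb E_{y'\sim\pi_t(\cdot\mid s)}\,e^{\eta A_t(s,y')}&\text{(PMD-part)},\\[2pt] \beta_t(s)\,e^{u_t(s,y)}&\text{(PMD-mean)}.\end{cases}\tag{1}
$$

PMD-part is the softmax natural policy gradient update. For PMD-mean, Xu et al. (2026, Theorem 3.1) show that the unique distribution minimizing $\mathbb E_{y\sim\pi_t(\cdot\mid s)}(\log\frac{\pi}{\pi_t}-\eta A_t)^2$ has log-ratio $u_t=\eta A_t-W(\beta_t e^{\eta A_t})$. Here $W$ is the Lambert function and $\beta_t(s)\ge0$ is a normalizing constant. The identity $W(x)=xe^{-W(x)}$ gives (1).

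**Sampling and staleness.** Fix an integer $D\ge1$. The *checkpoint* in round $t$ is $\mu_t=\pi_{D\lfloor t/D\rfloor}$. Draw $h$ uniformly from $\{1,\dots,H\}$ and then $i$ uniformly from $\{1,\dots,h\}$. Run $\mu_t$ before turn $i$ and $\pi_t$ from turn $i$ on. Let $\nu_t$ be the law of $(s_h,y_h)$.

For $D=1$, this is ordinary on-policy sampling at a uniform turn. For $D>1$, the current policy completes prefixes from an older one, as in partial rollouts (Kimi Team, 2025a). Only the prefixes are stale.

## 3 PMD-mean in Multi-Turn Environments

### 3.1 Failure of the Prompt-Level Baseline

One could treat an entire episode as a single response and minimize

$$
\mathbb E_{\pi_t}\Big[\Big(\sum_{h=1}^H\log\frac{\pi(y_h\mid s_h)}{\pi_t(y_h\mid s_h)}-\eta\big(r(s_{H+1})-V_t(s_1)\big)\Big)^2\Big].\tag{2}
$$

With random observations, this objective can fail without any statistical error.

**Proposition 3.1 (Prompt-level baseline).** *For every $\tau>0$ and $\delta\in(0,1)$, there is a two-turn problem whose policy values range over $[\frac12,\frac34]$, with $J(\pi_0)\ge\frac34-\delta$, in which repeated exact minimization of (2) over all policies produces an iterate with $J(\pi_t)\le\frac12+\delta$.*

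After an unlucky observation, every response scores below the prompt-level mean. The loss asks for all of them to become less likely, and it satisfies normalization by moving mass to a very rare response. We therefore use the turn-level update (1).

### 3.2 A Common Inequality for the Turn-Level Updates

Set $\kappa=1$ for PMD-part and $\kappa=e^\eta$ for PMD-mean.

**Lemma 3.2 (Ideal update).** *Let $I_t(s)=\mathbb E_{y\sim\pi_t^+(\cdot\mid s)}A_t(s,y)$. For both updates,*

$$
|u_t|\le\eta,\qquad \eta A_t-\kappa\eta I_t\le u_t\le\eta A_t,\qquad V^{\pi_t^+}-V_t\ge I_t\ge0 .
$$

Both results are proved in Appendix A.

## 4 Convergence from Base-Model Coverage

### 4.1 Last-Iterate Guarantee

Let $e_t(s,y)=\log\frac{\pi_{t+1}(y\mid s)}{\pi_t^+(y\mid s)}$ be the error of the implemented update.

**Assumption 4.1 (In-distribution error).** For every $t<T$, we have $\mathbb E_{\nu_t}[(\tau e_t)^2]\le\varepsilon^2$.

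The errors may be biased, adaptive, and arbitrarily large on rare histories.

**Theorem 4.2 (Main theorem).** *Fix $C\ge1$ and $\alpha\in(0,1)$, and define*

$$
R=1+\log\frac C\alpha+\kappa\eta H,\qquad n=\Big\lceil\frac{R}{\eta\alpha D}\Big\rceil,\qquad k=\min\{H,\lceil2\log_2n\rceil\}.
$$

*Suppose $T\ge R/(\eta\alpha)$ and Assumption 4.1 holds for either update in (1). Then every policy $\pi^\star$ satisfies*

$$
J(\pi^\star)-J(\pi_T)\ \le\ \mathrm{Cov}_C(\pi^\star)+3\alpha+4TH^2e^{(5k+3)R}\,\varepsilon .\tag{3}
$$

The number $n$ counts the checkpoints used in the first $\lceil R/(\eta\alpha)\rceil$ rounds. If $\tau\ge H$, then $R\le4+\log(C/\alpha)$.

The proof, in Appendix B, has three ideas.

1. Exact PMD keeps the remaining KL divergence from an optimal policy bounded *from every history*.
2. If this conditional divergence is always at most $R$, the log-likelihood ratio along a trajectory exceeds $5kR$ with probability at most $2^{-k}$. Most comparator trajectories therefore stay covered.
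3. Regression errors and suboptimal comparators invalidate the first step. We restore it by letting the comparator hand control to the learner wherever the conditional divergence would exceed $R$. The divergence can increase only where the learner is already as good as the comparator, up to regression error, so the handover loses almost nothing.

**Remark 4.3 (Natural policy gradient with a critic).** Suppose $\pi_{t+1}\propto\pi_te^{\eta\widehat Q_t}$ with $\widehat Q_t\in[0,1]$, and put $f=\widehat Q_t-Q_t$. Then $e_t=\eta f-\log\mathbb E_{\pi_t^+}e^{\eta f}$. By Jensen's inequality, the logarithm lies between $\eta\mathbb E_{\pi_t^+}f$ and $\eta\mathbb E_{\pi_{t+1}}f$. Both policies are at most $e^\eta\pi_t$, so Assumption 4.1 holds with

$$
\varepsilon=(1+e^\eta)\max_{t<T}\|\widehat Q_t-Q_t\|_{L^2(\nu_t)}.
$$

Such a critic can be fitted to the returns of ordinary episodes, without resets.

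### 4.2 Instantiation and Separation

The proofs for this subsection are in Appendix C.

#### 4.2.1 PMD-mean with Finite Rollouts

In round $t$, draw $N$ independent histories from $\nu_t$. Complete each one $K\ge2$ times independently with $\pi_t$, obtaining first responses $y^1,\dots,y^K$ and rewards $r^1,\dots,r^K$. Write $f_\pi=\tau\log(\pi/\pi_t)$. The empirical loss is the average over these $N$ groups of

$$
\frac1K\sum_{j=1}^K\big(f_\pi(s,y^j)-\widehat A^j\big)^2,\qquad \widehat A^j=r^j-\frac1{K-1}\sum_{l\ne j}r^l .\tag{4}
$$

Let $\mathcal L_t(\pi)=\mathbb E_{\nu_t}(f_\pi-A_t)^2$.

**Assumption 4.4 (Policy class).** The class $\Pi_t$ is fixed before the data of round $t$ are drawn. It satisfies $|\Pi_t|\le M$, and $|f_\pi|\le B$ for all $\pi\in\Pi_t$, where $B\ge1$. Moreover, $\min_{\Pi_t}\mathcal L_t\le\mathcal L_t(\pi_t^+)+\epsilon_{\rm apx}$, and $\pi_{t+1}\in\Pi_t$ minimizes the empirical loss up to $\epsilon_{\rm opt}$.

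**Lemma 4.5 (Empirical minimization).** *Under Assumption 4.4, with probability at least $1-\delta$, Assumption 4.1 holds for PMD-mean with*

$$
\varepsilon^2=3\epsilon_{\rm apx}+2\epsilon_{\rm opt}+\frac{108B^2\log(2MT/\delta)}{N}.
$$

Substituting this into (3) gives an end-to-end guarantee.

**Corollary 4.6 (Sample complexity).** *Let $\alpha\le\frac12$, $\tau=H$, $T=\lceil HR/\alpha\rceil$ and $\varepsilon_\star=\alpha/(4TH^2e^{(5k+3)R})$. Then $n=\lceil T/D\rceil$ and*

$$
\varepsilon_\star^{-2}\le H^6\,(C/\alpha)^{O(\min\{H,\,1+\log n\})}.
$$

*Suppose Assumption 4.4 holds with $3\epsilon_{\rm apx}+2\epsilon_{\rm opt}\le\varepsilon_\star^2/2$, and $N\ge216B^2\varepsilon_\star^{-2}\log(2MT/\delta)$. For any $K\ge2$, with probability at least $1-\delta$,*

$$
J(\pi_T)\ge J(\pi^\star)-\mathrm{Cov}_C(\pi^\star)-4\alpha\qquad\text{for all }\pi^\star .
$$

#### 4.2.2 Lower Bound

In the next statement, $n$ is a free parameter that plays the role of the number of checkpoints.

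**Theorem 4.7 (Lower bound).** *There are absolute constants $c,n_0>0$ with the following property. Let $C\ge2$, $H\ge4$, $\eta>0$ and $D\ge1$. Suppose*

$$
n_0\le n\le1/\alpha,\qquad 64\,\alpha n\eta\,(D-1)\le\log(Cn),
$$

*and set $\Gamma=(Cn\,e^{\alpha n\eta})^{c\min\{H,\log n\}}$. There are an $H$-turn problem with at most two responses per history, a base model, and a comparator with $\mathrm{Cov}_C(\pi^\star)=0$, for which all iterates satisfy $J(\pi^\star)-J(\pi_t)>\alpha$ in each of the following cases.*

*(a) **Inexact updates.** For either update, this holds for some infinite sequence satisfying Assumption 4.1 with $\varepsilon^2\le1/\Gamma$.*

*(b) **Least squares.** There are classes with $|\Pi_t|\le2$, $B=1$ and $\pi_t^+\in\Pi_t$, and a tie-breaking rule, for which this holds with probability at least $\frac12$ under exact minimization of the empirical loss, whenever $NT\le\Gamma$.*

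*(c) **Lookup table.** Suppose each round samples $1\le N\le\Gamma$ independent complete episodes as in Section 2. It applies either update exactly at all visited histories and leaves the others unchanged. Then this holds for all $t\ge0$ with probability at least $\frac12$.*

*If $C\ge n$, the comparator can be taken to be optimal.*

The instance is a chain of gates, each of which may lead to a side puzzle. Until the puzzles are learned, continuing looks bad at every gate. Each gate loses a polynomial factor of probability, and these losses multiply. By the time the puzzles are solved, the last gate is no longer sampled.

For $D=1$, we may take $n=1/\alpha$ at any step size. The factor $e^{\alpha n\eta}$ is then $e^{1/\tau}$, so weak regularization is exponentially costly for both updates.

#### 4.2.3 The Tight Exponent

By the *cost* of accuracy $\alpha$, we mean either of two worst-case quantities over problems with $\mathrm{Cov}_C(\pi^\star)=0$. The first is the precision $\varepsilon^{-2}$ required in Assumption 4.1. The second is the total number of rollouts required by PMD-mean with $K=2$, realizable classes and exact minimization, for success probability $\frac34$, divided by $B^2\log(2M)$.

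**Corollary 4.8 (Tight cost).** *Let $H\ge4$ and $C\ge2$, with $H,\log C\le\alpha^{-O(1)}$ and $\alpha$ sufficiently small. Take $\tau=H$ and $T\asymp H\log(C/\alpha)/\alpha$, as in Corollary 4.6 at accuracy $\alpha/4$. The cost is as follows.*

| Sampling | Cost |
|---|---|
| On-policy | $(C/\alpha)^{\Theta(\min\{H,\log(1/\alpha)\})}$ |
| On-policy, $C=2$, $H\ge\log(1/\alpha)$ | $\exp\big(\Theta(\log^2(1/\alpha))\big)$ |
| Stale prefixes, $C\ge1/\alpha$, $T/D$ above an absolute constant | $(C/\alpha)^{\Theta(\min\{H,\log(T/D)\})}$ |
| Stale prefixes, $T/D=O(1)$ | $(C/\alpha)^{O(1)}$ |

*The lower bounds in the first two rows hold for every $\tau$ and $T$.*

Thus the same update rule passes from superpolynomial to polynomial cost when its prefixes are kept stale for a constant fraction of training.

## 5 Related Work

**RL theory for post-training.** Xu et al. (2026) characterize PMD-mean in contextual bandits. We use their closed form and, in Lemma 4.5, their excess-loss identity. The closest global result is that of Huang et al. (2026). They formulate the goal of learning at a cost controlled by base-model coverage, exhibit coverage collapse for REINFORCE, and prove polynomial guarantees for approximate PMD, including the Kimi loss. Their setting is a contextual bandit, and they also bound the number of gradient steps for linear softmax policies. Theorem 4.2 extends convergence from initial coverage to stochastic multi-turn problems, and Theorem 4.7 shows that polynomial cost does not extend.

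Kim et al. (2026) study the evolution of coverage in preference learning. Mousavi-Hosseini and Erdogdu (2026) study base-model limitations for linear autoregressive policies. Arnal et al. (2025) show that high baselines can harm off-policy REINFORCE, a mechanism related to Proposition 3.1.

**Policy mirror descent.** Our potential is a stopped version of the KL-plus-value potential used for exact PMD (Agarwal et al., 2021; Xiao, 2022), which builds on Even-Dar et al. (2009). Under function approximation, standard analyses assume bounded transfer error or concentrability of the sampling distributions (Agarwal et al., 2021; Alfano et al., 2023; Gao et al., 2024). REFUEL (Gao et al., 2025) uses the branching rollouts that we adopt, and assumes that all iterates cover the comparator. To our knowledge, Theorem 4.2 is the first guarantee in general stochastic environments that uses only on-policy error and initial coverage while avoiding exponential dependence on the horizon.

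The benefit of a fixed covering distribution of prefixes is classical (Kakade and Langford, 2002; Bagnell et al., 2003), and it corresponds to our endpoint $D\ge T$. Li et al. (2023) use a chain to prove slow optimization for softmax policy gradient. In our chain, exact PMD converges quickly and the obstruction is statistical. The tail argument in Lemma B.1 adapts the stopping-time method of Khas'minskii (1959) and John and Nirenberg (1961).

## 6 Conclusion

Coverage by the base model is enough for turn-level PMD to converge in stochastic multi-turn environments. Fully on-policy training has a quasi-polynomial worst-case cost, and stale prefixes reduce the exponent to the logarithm of the number of refreshes.

The exponents match up to constants, which we have not optimized, in the regime of Corollary 4.8. We treat constant step sizes and do not analyze the computation needed for regression. For PMD-mean with $\tau\ll1$, the upper bound grows faster in $1/\tau$ than the lower bound. The lower bound concerns the stated PMD schemes and does not apply to learners that retain arbitrary past data.

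## A Missing Proofs in Section 3

### A.1 Proof of Proposition 3.1

Let $T=\lceil8\log(1/\delta)/(\eta\delta)\rceil$. There is one prompt and one first response, after which the environment flips a fair coin. After heads, there is one response, with reward $1$. After tails, response $0$ has reward $\frac12$ and responses $1,\dots,T$ have reward $0$. The base model gives each zero-reward response probability $\iota\le\delta/T$.

Write $\pi_t(y)$ for probabilities after tails, and let $p_t=\pi_t(0)$. Then $J(\pi_t)=\frac12+\frac{p_t}4$ and $p_0\ge1-\delta$. Minimizing (2) amounts to minimizing

$$
F_t(\pi)=\sum_y\pi_t(y)\log^2\frac{\pi(y)}{q_t(y)},\qquad q_t(y)=\pi_t(y)e^{\eta(r(y)-J(\pi_t))}\le\pi_t(y).
$$

The minimum is attained in the interior of the simplex.

The function $x\mapsto\log^2(x/q)$ has negative second derivative for $x>eq$. Hence a minimizer has at most one coordinate with $\pi(y)>e\,q_t(y)$. Otherwise, transferring mass between two such coordinates would lower $F_t$. It follows that in every round $t<T$, some $y\ge1$ still has $\pi_t(y)\le\iota e^T$.

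Consider the distribution that equals $q_t$ off this $y$ and puts the remaining mass on $y$. That mass lies in $[q_t(y),1]$, so

$$
F_t(\pi_{t+1})\le\pi_t(y)\big(\eta+\log(1/\pi_t(y))\big)^2 .
$$

For small enough $\iota$, this is at most $\delta(\eta\delta/8)^2$ for all $t<T$. Keeping only the term of response $0$ gives

$$
p_t\Big(\log\frac{p_{t+1}}{p_t}+\frac{\eta p_t}4\Big)^2\le\delta\Big(\frac{\eta\delta}8\Big)^2.
$$

Thus $p_{t+1}\le p_te^{-\eta\delta/8}$ whenever $p_t\ge\delta$, and some $t\le T$ has $p_t\le\delta$. ∎

### A.2 Proof of Lemma 3.2

Fix a history and omit $t$. In both cases $w\ge0$, by Jensen's inequality for PMD-part. Hence $u\le\eta A\le\eta$.

Normalization gives a response $y'$ with $u(y')\ge0$. If $u(y)<0$, then $w(y)\le w(y')$, so

$$
u(y)\ge u(y)-u(y')\ge\eta\big(Q(y)-Q(y')\big)\ge-\eta .
$$

Averaging (1) under $\pi^+$ gives $\eta I=\mathrm{KL}(\pi^+\|\pi)+\mathbb E_{\pi^+}w\ge\mathbb E_{\pi^+}w\ge0$. For PMD-part, $w$ is constant. For PMD-mean,

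$$
\mathbb E_{\pi^+}w=\beta\,\mathbb E_\pi e^{2u}\ge\beta\ge e^{-\eta}w(y)\quad\text{for every }y.
$$

So $w\le\kappa\eta I$ in both cases. Finally, telescoping gives $V^{\pi^+}(s_h)-V^\pi(s_h)=\mathbb E_{\pi^+}[\sum_{j\ge h}I(s_j)\mid s_h]\ge I(s_h)$. ∎

## B Missing Proofs in Section 4.1

Fix the iterates and the comparator. Write $\mathbb E_\star$ and $\mathbb P_\star$ for a trajectory of $\pi^\star$. Define

$$
\ell_t(s,y)=\log\frac{\pi^\star(y\mid s)}{\pi_t(y\mid s)},\qquad X_t(z_h)=\sum_{j\le h}\ell_t(z_j),\qquad X_t(z_0)=0 .
$$

The probabilities of $s_{h+1}$ under $\pi^\star$ and $\pi_t$ have ratio $e^{X_t(z_h)}$. Since $\mathbb E_\star[e^{-\ell_t(z_j)}\mid s_j]\le1$, the maximal inequality for nonnegative supermartingales gives

$$
\mathbb P_\star\Big(\exists h'\ge h:\ \sum_{j=h}^{h'}\ell_t(z_j)\le-x\ \Big|\ s_h\Big)\le e^{-x}\qquad(x>0).\tag{5}
$$

### B.1 Stopped Comparators

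The histories and pairs reachable under $\pi^\star$ form a forest, with paths $s_1,z_1,s_2,z_2,\dots$. A *live set* $S$ is an ancestor-closed set of vertices containing all prompts and no terminal history. Its members are called live. Deleting a vertex always includes deleting its descendants.

Let $\sigma$ be the first turn with $z_\sigma\notin S$, or $H+1$ if there is none. The set $S$ describes a comparator that follows $\pi^\star$ up to $s_\sigma$ and then hands control to $\pi_t$. Its payoff is

$$
Y_t^S=V_t(s_\sigma).
$$

Put $c_t(s,y)=\ell_t(s,y)+\kappa\eta(1-V_t(s))$. Define the potential $\Phi=\Phi_t^S$ by backward recursion:

$$
\Phi(s)=\begin{cases}\mathbb E_{y\sim\pi^\star(\cdot\mid s)}\Phi(s,y),&s\in S,\\0,&s\notin S,\end{cases}
\qquad
\Phi(z)=\begin{cases}c_t(z)+\mathbb E[\Phi(s')\mid z],&z\in S,\\1,&z\notin S,\end{cases}
$$

where $s'$ is the next history. For a live vertex $v$ at turn $h$, this unrolls to

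$$
\Phi_t^S(v)=\mathbb E_\star\Big[\sum_{j=h}^{\sigma-1}c_t(z_j)+\mathbf 1\{s_\sigma\in S\}\ \Big|\ v\Big].\tag{6}
$$

**Lemma B.1 (Potential and coverage).**

*(i) $\Phi(s)\ge0$ for all histories, and $\ell_t(z)\le\Phi(z)$ for all live pairs.*

*(ii) Deleting histories, or pairs with $\Phi\ge1$, does not increase $\Phi$ at any remaining vertex.*

*(iii) If $\Phi\le R$ on $S$, then $\mathbb P_\star(\exists h<\sigma:X_t(z_h)>5kR)\le\delta_k$, where $\delta_k=2^{-k}$ for $k<H$ and $\delta_H=0$.*

*Proof.* (i) Use backward induction, $c_t\ge\ell_t$, and the inequality $p\log(p/q)\ge p-q$. For live $s$,

$$
\Phi(s)\ge\sum_{y:(s,y)\in S}\big(\pi^\star(y\mid s)-\pi_t(y\mid s)\big)+\sum_{y:(s,y)\notin S}\pi^\star(y\mid s)\ge0.
$$

The claim for pairs follows from the recursion.

(ii) At each topmost deleted vertex, the potential is replaced by a value that is no larger. The recursion is monotone.

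(iii) By (i), $\ell_t\le R$ on live pairs, which settles $k=H$. The case $k=0$ is trivial.

Otherwise, split the live pairs of a trajectory into consecutive blocks, closing a block as soon as its sum of $\ell_t$ exceeds $4R$. A closed block has sum at most $5R$. Thus $X_t$ can exceed $5kR$ on a live pair only if at least $k$ blocks close.

Condition on a block starting at a live history $s$. Let $U$ be its sum, whether or not it closes. The recursion and (i) give $\mathbb E_\star[U\mid s]\le\Phi(s)\le R$. By (5), the negative part of $U$ has conditional mean at most $1$. Therefore

$$
\mathbb P_\star(U>4R\mid s)\le\frac{R+1}{4R}\le\frac12 .
$$

Applying this to $k$ successive blocks proves the claim. ∎

### B.2 The Effect of One Update

Define

$$
\bar e_t(s_i)=\mathbb E_{\pi_t}\Big[\sum_{h=i}^H|e_t(z_h)|\ \Big|\ s_i\Big],\qquad \omega_t=e^{\eta H}\bar e_t,\qquad \xi_t(s,y)=|e_t(s,y)|+\kappa\eta\,\omega_t(s).
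$$

**Lemma B.2 (Drift).** *We have $V_{t+1}\ge V_t-\omega_t$. For every live set $S$ and every $v\in S$ at turn $h$,*

$$
\Phi_{t+1}^S(v)\le\Phi_t^S(v)-\eta\,\mathbb E_\star\big[Y_t^S-V_t(s_h)\mid v\big]+\mathbb E_\star\Big[\sum_{j=h}^{\sigma-1}\xi_t(z_j)\ \Big|\ v\Big].\tag{7}
$$

*Proof.* The performance difference identity gives

$$
V_{t+1}(s_i)-V^{\pi_t^+}(s_i)=\mathbb E_{\pi_t^+}\Big[\sum_{h\ge i}\sum_y(\pi_{t+1}-\pi_t^+)(y\mid s_h)\,Q_{t+1}(s_h,y)\ \Big|\ s_i\Big].
$$

We have $Q_{t+1}\in[0,1]$, $\pi_{t+1}-\pi_t^+\ge-\pi_t^+|e_t|$ and $\pi_t^+\le e^\eta\pi_t$. So the right side is at least $-\omega_t(s_i)$. Lemma 3.2 then yields $V_{t+1}-V_t\ge I_t-\omega_t\ge-\omega_t$, and

$$
c_{t+1}-c_t=-u_t-e_t-\kappa\eta(V_{t+1}-V_t)\le-\eta A_t+\xi_t .
$$

Insert this in (6). The event $\{j<\sigma\}$ is determined by $z_j$, and $A_t(z_j)=\mathbb E[V_t(s_{j+1})\mid z_j]-V_t(s_j)$. The advantages therefore telescope in expectation to $Y_t^S-V_t(s_h)$. ∎

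### B.3 Construction of the Live Sets

Let $S_0$ contain the nonterminal vertices $v$ such that every pair $z$ on the path to $v$, including $v$ if it is a pair, satisfies

$$
-\log(1/\alpha)\le X_0(z)\le\log C .
$$

Given $S_t$, perform two operations.

1. **Handover.** Delete every pair $z\in S_t$ with $\Phi_{t+1}^{S_t}(z)>R$. Call the result $S'_{t+1}$.
2. **Cut.** If $D$ divides $t+1$, also delete every history $s_h\in S'_{t+1}$ with $X_{t+1}(z_{h-1})>5kR$. Otherwise delete nothing. Call the result $S_{t+1}$.

Prompts are never deleted. Write $\sigma_t$ for the stopping turn of $S_t$, and set $Y_t=Y_t^{S_t}$ and $Y'_t=Y_t^{S'_t}$.

By (6), $\Phi_0^{S_0}\le R$ on $S_0$. By Lemma B.1(ii) and the recursion, both operations leave the potential at most $R$ on the remaining vertices. Thus

$$
\Phi_t^{S_t}\le R\ \text{ on }S_t,\qquad \Phi_t^{S'_t}\le R\ \text{ on }S'_t .\tag{8}
$$

By (5), $\mathbb P_\star(\sigma_0\le H)\le\mathrm{Cov}_C(\pi^\star)+\alpha$. Outside this event, $Y_0$ is the terminal reward. Hence

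$$
\mathbb E_\star Y_0\ge J(\pi^\star)-\mathrm{Cov}_C(\pi^\star)-\alpha .\tag{9}
$$

**Lemma B.3 (Transfer of errors).** *Let $\zeta=H^2e^{(5k+3)R}\varepsilon$. For $t<T$,*

$$
\mathbb E_\star\sum_{j<\sigma_t}\xi_t(z_j)\le\eta\zeta,\qquad \mathbb E_\star\sum_{j\le\sigma_t}\omega_t(s_j)\le\zeta .
$$

*Proof.* Let $t_0=D\lfloor t/D\rfloor$. Every pair in $S_t\subseteq S_{t_0}$ has $X_{t_0}\le(5k+1)R$. For $t_0=0$, this follows from the definition of $S_0$. For $t_0>0$, it follows from the cut and the bound $\ell_{t_0}\le R$ on live pairs.

In the definition of $\nu_t$, each choice of $i\le h$ has probability at least $H^{-2}$. A change of measure and Assumption 4.1 give

$$
\mathbb E_\star\sum_{i\le\sigma_t}\bar e_t(s_i)\le e^{(5k+1)R}\sum_{i=1}^H\mathbb E_{\mu_t}\bar e_t(s_i)\le e^{(5k+1)R}H^2\,\mathbb E_{\nu_t}|e_t|\le e^{-2R}\eta\zeta .
$$

On live pairs, $\pi^\star\le e^R\pi_t$ by (8) and Lemma B.1(i). Since $\kappa\eta\le R$ and $\eta H\le R$,

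$$
\sum_{y:(s,y)\in S_t}\pi^\star(y\mid s)\,\xi_t(s,y)\le(1+R)e^R\,\bar e_t(s)\le e^{2R}\,\bar e_t(s).
$$

This proves the first bound. The second follows from $\eta e^{\eta H}\le e^{2R}$. ∎

### B.4 Proof of Theorem 4.2

For a set $Z$ of histories, none an ancestor of another, let $G_Z$ be the event that the trajectory visits $Z$. On this event, let $s_Z$ be the visited history.

**Step 1: Handover loses little.** Let $Z\subseteq S'_{t+1}$, and let $G$ be $G_Z$ or its complement. We claim that

$$
\mathbb E_\star[\mathbf 1_GY'_{t+1}]\ge\mathbb E_\star[\mathbf 1_GY_t]-2\zeta .\tag{10}
$$

Let $z=(s_h,y_h)$ be a topmost pair deleted in the handover. Then $\Phi_{t+1}^{S_t}(z)>R\ge\Phi_t^{S_t}(z)$, so (7) gives

$$
\mathbb E_\star[Y_t-V_t(s_h)\mid z]\le\frac1\eta\,\mathbb E_\star\Big[\sum_{j=h}^{\sigma_t-1}\xi_t(z_j)\ \Big|\ z\Big].
$$

The left side is the payoff lost by deleting $z$, measured with $V_t$. No member of $Z$ descends from $z$, so $\mathbf 1_G$ is constant given $z$. Summing over the topmost deleted pairs bounds the loss on $G$ by $\zeta$, by Lemma B.3. Replacing $V_t$ with $V_{t+1}$ loses at most another $\zeta$, by Lemmas B.2 and B.3. This proves (10).

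**Step 2: The learner catches up at live histories.** Let $t_0<t_1\le T$ and $Z\subseteq S'_{t_1}$. Apply (7) at each $s\in Z$, weight by $\mathbb P_\star(s)$, and sum over rounds. The potential at $s$ starts at most $R$, ends nonnegative, and is not increased by deletions. Therefore

$$
\frac1{t_1-t_0}\sum_{t=t_0}^{t_1-1}\mathbb E_\star\big[\mathbf 1_{G_Z}(Y_t-V_t(s_Z))\big]\le\frac{R\,\mathbb P_\star(G_Z)}{\eta(t_1-t_0)}+\zeta .\tag{11}
$$

Lemmas B.2 and B.3 also give, for $t\le t_1$,

$$
\mathbb E_\star[\mathbf 1_{G_Z}V_{t_1}(s_Z)]\ge\mathbb E_\star[\mathbf 1_{G_Z}V_t(s_Z)]-(t_1-t)\zeta .\tag{12}
$$

**Step 3: A cut loses little.** Let $t_0$ be a multiple of $D$, let $t_1=t_0+D\le T$, and let $Z$ consist of the topmost histories cut at time $t_1$. By (8) and Lemma B.1(iii), $\mathbb P_\star(G_Z)\le\delta_k$.

Off $G_Z$, we have $Y_{t_1}=Y'_{t_1}$. There is no cut strictly between $t_0$ and $t_1$, so (10) gives

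$$
\mathbb E_\star[\mathbf 1_{G_Z^c}Y_{t_1}]\ge\mathbb E_\star[\mathbf 1_{G_Z^c}Y_{t_0}]-2D\zeta .
$$

On $G_Z$, we have $Y_{t_1}=V_{t_1}(s_Z)$. For $t_0\le t<t_1$, inequalities (10) and (12) give

$$
\mathbb E_\star[\mathbf 1_{G_Z}(Y_{t_0}-Y_{t_1})]\le\mathbb E_\star[\mathbf 1_{G_Z}(Y_t-V_t(s_Z))]+\big(2(t-t_0)+t_1-t\big)\zeta .
$$

The last coefficient is at most $2D-1$. Average over $t$, apply (11), and add the two cases:

$$
\mathbb E_\star Y_{t_1}\ge\mathbb E_\star Y_{t_0}-\frac{\delta_kR}{\eta D}-4D\zeta .\tag{13}
$$

**Step 4: Conclusion.** Let $T_0=\lceil R/(\eta\alpha)\rceil\le T$. From now on, take $Z$ to be the set of all prompts, so that $G_Z$ is the sure event.

For $t<T_0$, there have been at most $n$ cuts. Also $R/(\eta D)\le\alpha n$ and $\delta_kn^2\le1$. Hence (10) and (13) imply

$$
\mathbb E_\star Y_t\ge\mathbb E_\star Y_0-\alpha-4t\zeta .
$$

By (11) with $t_0=0$ and $t_1=T_0$, some $t<T_0$ satisfies $J(\pi_t)\ge\mathbb E_\star Y_t-\alpha-\zeta$. By (12), $J(\pi_T)\ge J(\pi_t)-(T-t)\zeta$. Thus

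$$
J(\pi_T)\ge\mathbb E_\star Y_0-2\alpha-(T+3t+1)\zeta\ge\mathbb E_\star Y_0-2\alpha-4T\zeta .
$$

Together with (9), this proves (3). ∎

## C Missing Proofs in Section 4.2

### C.1 Proof of Lemma 4.5

Condition on the past before round $t$. Write $f^+=\tau u_t$ and $\mathcal E(\pi)=\mathcal L_t(\pi)-\mathcal L_t(\pi_t^+)$. By (1), $f^+-A_t=-\tau\beta_te^{u_t}$. Expanding the square gives the identity of Xu et al. (2026):

$$
\mathcal E(\pi)=\mathbb E_{\nu_t}(f_\pi-f^+)^2+2\tau^2\,\mathbb E_{s\sim\nu_t}\big[\beta_t(s)\,\mathrm{KL}(\pi_t^+(\cdot\mid s)\,\|\,\pi(\cdot\mid s))\big].
$$

In particular, $\mathcal E(\pi_{t+1})\ge\mathbb E_{\nu_t}(\tau e_t)^2$.

The excess of the loss (4) on one group is

$$
U_\pi=\frac1K\sum_j\big(f_\pi-f^+\big)(s,y^j)\,\big((f_\pi+f^+)(s,y^j)-2\widehat A^j\big).
$$

Since $\mathbb E[\widehat A^j\mid s,y^j]=A_t(s,y^j)$, its mean is $\mathcal E(\pi)$. Since $|f^+|\le1$ and $|\widehat A^j|\le1$, we have $|U_\pi|\le8B^2$. Jensen's inequality gives $\mathbb EU_\pi^2\le16B^2\mathcal E(\pi)$.

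Let $b=B^2\log(2MT/\delta)/N$, and let $\bar U_\pi$ be the average over groups. By Bernstein's inequality, with probability at least $1-\delta/T$, all $\pi\in\Pi_t$ satisfy

$$
|\bar U_\pi-\mathcal E(\pi)|\le\sqrt{32\,b\,\mathcal E(\pi)}+11b\le\tfrac12\mathcal E(\pi)+27b .
$$

Comparing $\pi_{t+1}$ with the population minimizer in $\Pi_t$ yields

$$
\tfrac12\mathcal E(\pi_{t+1})-27b\le\tfrac32\epsilon_{\rm apx}+27b+\epsilon_{\rm opt}.
$$

A union bound over rounds finishes the proof. ∎

### C.2 Proof of Theorem 4.7

**Parameters.** Take $n_0=e^{3000}$ and $c=10^{-7}$. Set

$$
m=\min\Big\{H-1,\Big\lfloor\frac{\log n}{1000}\Big\rfloor\Big\},\quad L=\frac{\log(Cn)}4,\quad a=\alpha n\eta,\quad t_\star=\Big\lfloor\frac La\Big\rfloor+1,\quad \Lambda=at_\star .
$$

Then $m\ge3$, $m\ge\min\{H,\log n\}/2000$, and $\Lambda\ge\max\{L,a\}\ge(\log(Cn)+a)/8$. With $d=D-1$, these facts and the hypotheses give

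$$
30\cdot8^m\le n^{1/256},\qquad d\le t_\star/16,\qquad \Gamma\le e^{(m-2)\Lambda/64}.\tag{14}
$$

**The problem.** All rewards and values below are in units of $\alpha n\le1$, so the effective step size is $a$.

There are gates $g_1,\dots,g_m$, and $g_1$ is the prompt. Each gate has responses *quit* and *go*, on which $\pi_0$ is uniform.

- Quitting at $g_h$ gives reward $1-\Delta_h$, where $\Delta_h=8^{h-m}/4$.
- Going at $g_h$ with $h<m$ leads to $g_{h+1}$ or to a puzzle, each with probability $\frac12$.
- Going at $g_m$ leads to a final puzzle.

Each puzzle is a separate history with two responses, of rewards $1$ and $0$. The base model solves it with probability $e^{-L}/2$. Finished episodes are padded with turns that have one response.

The comparator goes at $g_1$ with probability $\rho=n^{-1/2}$. After that it always goes and solves every puzzle. Its value is $1-\Delta_1+\rho\Delta_1$. By (14), $2^{m+1}\le n^{1/4}$, so its prefix likelihood ratios are at most

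$$
\max\{2,\ \rho\,2^{m+1}e^L\}\le\max\{2,\ \rho\,C^{1/4}n^{1/2}\}\le C .
$$

If $C\ge n$, the same bound holds with $\rho=1$, which gives an optimal policy.

**Cautious policies.** Call a policy *cautious* if it goes with probability at most $\frac12$ at every gate. For such a policy and $h<m$,

$$
V(g_{h+1})\le1-\tfrac12\Delta_{h+1}=1-4\Delta_h,\qquad Q(g_h,\text{go})\le1-2\Delta_h .
$$

Hence $A(g_h,\text{go})\le-\Delta_h/2$. If the puzzle following a gate is solved with probability at most $\frac12$, then quitting beats going by at least $\frac14$, so $A(g_h,\text{go})\le-\frac18$. This last statement includes $h=m$.

Together with the bound $u_t\le aA_t$ from Lemma 3.2, this gives three facts about cautious policies.

- **(F1)** Their value is at most $1-\Delta_1$. In the original units, the gap to the comparator is at least $\alpha n\rho\Delta_1>\alpha$, by (14).
- **(F2)** An update at $g_h$ with $h<m$ multiplies the probability of going by at most $e^{-a\Delta_h/2}$.
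- **(F3)** A puzzle updated fewer than $t_\star$ times is solved with probability at most $\frac12$. While this holds, an update at its gate multiplies the probability of going by at most $e^{-a/8}$.

By (F1), it suffices to show that all iterates are cautious.

Let $P_t=2^{1-m}\prod_{h<m}\pi_t(\text{go}\mid g_h)$. While the iterates are cautious, each factor is nonincreasing. An episode in round $t$ then reaches $g_m$ with probability between $P_t$ and $P_{\max\{t-d,0\}}$.

**Proof of (a).** Use exact updates for $t<t_\star$. Afterwards, use exact updates everywhere except at $g_m$, which is left unchanged. By (F2) and (F3), all iterates are cautious.

Errors occur only at $g_m$ and only for $t\ge t_\star$, and they satisfy $|\tau e_t|\le1$. Since $t-d\ge t_\star/2$ in these rounds, (F3) and (14) give

$$
\mathbb E_{\nu_t}(\tau e_t)^2\le\nu_t(g_m)\le e^{-(m-1)\Lambda/16}\le\frac1{2\Gamma}.\tag{15}
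$$

**Proof of (b).** Let $\Pi_t=\{\pi_t^+\}$ for $t<t_\star$. Afterwards, add the policy that equals $\pi_t$ at $g_m$ and $\pi_t^+$ elsewhere, and break ties in its favor. The two empirical losses coincide unless a group starts at $g_m$.

The iterates therefore agree with those of (a) until such a group appears in a round $t\ge t_\star$. By (15), this has probability at most $NT/(2\Gamma)\le\frac12$.

**Proof of (c).** Call a round a *visit* if some episode reaches $g_m$. A visit updates every gate. The root is updated in every round, and the final puzzle is updated only during visits.

Let $\theta$ be the index of the first iterate that is not cautious. By (F2) and (F3), $\theta<\infty$ requires at least $t_\star+1$ visits before round $\theta$. In particular, $\theta>t_\star$.

Let $t_2=\lceil t_\star/2\rceil$ and $t_1=\lceil t_2/2\rceil$. Let $t'$ be the first round with $NP_{t'}\le3$. Each round before $\min\{t',t_1\}$ fails to be a visit with conditional probability at most $e^{-3}<\frac1{20}$. By Markov's inequality, with probability at least $\frac9{10}$ there are fewer than $t_1/2$ such failures. On this event, there are two cases.

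- If $t'\ge t_1$, there are at least $t_1/2\ge t_\star/8$ visits before round $t_1$. By (F3) and (14), $NP_{t_2}\le\Gamma e^{-(m-1)\Lambda/64}\le e^{-\Lambda/64}$.
- If $t'<t_1$, then $t_2-t'\ge t_\star/4$. Applying (F3) at the root gives $NP_{t_2}\le3e^{-\Lambda/32}$.

In both cases $NP_{t_2}\le3e^{-\Lambda/64}$. Condition on any outcome of the first $t_2$ rounds with this property.

By (F2) at the root, the expected number of visits in rounds $t_2+d\le t<\theta$ is at most

$$
NP_{t_2}\sum_{j\ge0}e^{-ja\Delta_1/2}\le3e^{-\Lambda/64}\Big(1+\frac2{a\Delta_1}\Big).
$$

For $\theta$ to be finite, these rounds must contain at least $t_\star+1-t_2-d\ge t_\star/4$ visits. By Markov's inequality, $\Lambda\ge L\ge2$, and (14), this has probability at most

$$
12e^{-\Lambda/64}\Big(\frac1{t_\star}+\frac2{\Lambda\Delta_1}\Big)\le\frac{24e^{-L/64}}{\Delta_1}\le12\cdot8^m\,n^{-1/256}\le\frac25 .
$$

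Thus $\mathbb P(\theta<\infty)\le\frac1{10}+\frac25=\frac12$. ∎

### C.3 Proof of Corollary 4.8

For the upper bounds, apply Theorem 4.2 and Corollary 4.6 at accuracy $\alpha/4$. The hypotheses give $T\le\alpha^{-O(1)}$. Hence $\log\lceil T/D\rceil=O(\log(1/\alpha))$, and polynomial factors in $H$ and $T$ are absorbed in the exponent.

For the on-policy lower bounds, apply Theorem 4.7(a) and (b) with $D=1$ and $n=1/\alpha$.

For stale prefixes with $C\ge1/\alpha$ and $\eta=1/H$, take

$$
n=\min\Big\{\frac1\alpha,\ \frac{H\log C}{64\,\alpha D}\Big\}\asymp\min\Big\{\frac1\alpha,\ \frac TD\Big\}.
$$

Once $T/D$ exceeds an absolute constant, this choice satisfies the hypotheses of Theorem 4.7 and has $\log n=\Omega(\log(T/D))$. Since $Cn\ge(C/\alpha)^{1/2}$, the stated lower bound follows. ∎
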